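# Distribution-free optimal rates for quantile estimation using importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** A quantile of $m(X)$ is to be estimated from $n$ evaluations of $m$. The distribution of $X$ is known but arbitrary, and the distribution function of $m(X)$ grows linearly near the quantile. Smoothness of $m$ is replaced by membership in a separable class whose fat-shattering dimension at scale $2^{-j}$ is at most $D_j$. A multilevel importance sampling estimate is shown to have an error of order
$$\frac1n\Big(\sum_{j\ge0}\big(4^{-j}\min\{D_j,n\}\big)^{1/3}\Big)^{3/2}.$$
For every nondecreasing sequence $(D_j)$, this order is optimal in the worst case over such classes and over input distributions. For each individual convex class, the attainable exponents between $1/2$ and $1$ are characterized, in the worst case over distributions, for a model with an additional additive input and designs inside the support. Applications include the dimension-free rate $\log^{3/2}(n)/n$ for kernel and Barron-type classes, and the rate $1/n$ for composition models in which the smoothness of every component exceeds half its number of arguments.

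**Keywords** Quantile estimation · Importance sampling · Fat-shattering dimension · Minimax rate of convergence · Curse of dimensionality

## 1 Introduction

We study a simulation model
$$Y=m(X),$$
in which the distribution $\mu$ of the $\mathbb R^d$-valued input $X$ is known, while the measurable function $m:\mathbb R^d\to\mathbb R$ is accessible only through expensive evaluations. Write $G(y)=\mathbf P\{Y\le y\}$ and fix $\alpha\in(0,1)$. The task is to estimate
$$q=\inf\{y\in\mathbb R: G(y)\ge\alpha\}$$
with a budget of $n$ evaluations. An *estimate* may choose each design point using the earlier values of $m$ and auxiliary randomness. We assume that, for some $a,b>0$,
$$a\cdot\min\{|y-q|,1\}\le |G(y)-\alpha|\le b\cdot|y-q|\qquad(y\in\mathbb R).\tag{1}$$
Such constants exist whenever $Y$ has a density that is continuous and positive at $q$.

Under (1), an order statistic of an i.i.d. sample has an error of order $n^{-1/2}$. Cannamela et al. (2008) reduced its variance with the help of a surrogate of $m$. Kohler, Krzyżak, Tent and Walk (2018) sampled only where a spline surrogate is close to a pilot estimate of $q$. They obtained the rate $\log^{3/2}(n)/n$ for $(p,C)$-smooth $m$ with $p>d/2$ and exponential tails of $X$, and noted that the logarithm can be replaced by a slowly diverging factor.

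Further rates for smooth $m$ are due to Kohler et al. (2014), Enss et al. (2016) and Kohler and Tent (2020). The last paper reaches $n^{-1/2-p/d}$ up to logarithms, with refinements based on the local error of the surrogate. Bernard et al. (2021) found the optimal deterministic rate for failure probabilities of Lipschitz functions. All these results use surrogates built on grids or dyadic cubes, and for fixed smoothness any gain over order statistics disappears as $d$ grows. Bauer et al. (2019) used neural network surrogates to exploit structure in high dimensions. Kohler and Krzyżak (2018) showed how to choose among finitely many surrogates at an additive cost of order $\log(n)/n$.

This leaves a basic question. Which property of a class of models makes it possible to beat order statistics, and by how much? We answer it in the distribution-free sense, in terms of the fat-shattering dimension of Kearns and Schapire (1994). Points $x_1,\dots,x_k$ are *$t$-shattered* by a class $\mathcal F$ if there are $y_1,\dots,y_k\in\mathbb R$ such that for every $\epsilon\in\{-1,1\}^k$ some $f\in\mathcal F$ satisfies
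$$\epsilon_i\,(f(x_i)-y_i)\ge t\qquad(i=1,\dots,k).$$
Let $\operatorname{fat}(\mathcal F,K,t)$ be the supremum of the sizes of $t$-shattered subsets of $K$. We omit $K$ when it is the whole space.

Suppose that $\operatorname{fat}(\mathcal F,t)=O(t^{-\gamma})$. For every input distribution, our estimate then has the rate
$$\psi_n(\gamma)=\begin{cases}1/n,&\gamma<2,\\ \log^{3/2}(n)/n,&\gamma=2,\\ n^{-1/2-1/\gamma},&\gamma>2.\end{cases}\tag{2}$$
None of the three rates can be improved under this hypothesis, not even the power of the logarithm. More generally, we determine the optimal worst-case error up to a constant factor for every growth of the dimension. We also prove a converse for each individual convex class, in a model with an additive input and with designs inside the support. A second version of the estimate adapts to unknown complexity at a logarithmic cost.

Smooth functions on a cube have $\gamma=d/p$, so the condition $p>d/2$ of Kohler et al. (2018) is the case $\gamma<2$ of a general threshold. For these functions we do not improve on Kohler and Tent (2020). The gain is that neither a grid nor a uniformly accurate surrogate is needed, so the rates (2) also hold for high-dimensional and discontinuous models.

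The estimate learns a nested sequence of regions around the level set $\{m=q\}$. The learned regions are allowed to be wrong on small sets, and these errors are corrected without bias. Several ingredients are known:

- Shrinking bands are used in margin-based active learning (Balcan et al. 2007).
- The allocation of a budget over levels comes from multilevel Monte Carlo (Giles 2008; see Elfverson et al. 2016 for failure probabilities).
- Our classifier is the one-inclusion rule of Haussler et al. (1994), in the version with a margin of Bartlett and Long (1998) and Alon et al. (2021).
- The lower bounds use the random signs of Bakhvalov (1959), together with hidden cells of the kind familiar from active learning (cf. Hanneke and Yang 2015).

We use the following notation. We set $t_j=2^{-j}$ and write $I_A$ for an indicator. The letter $c$ denotes positive constants that may change from line to line. By $U_n=O_{\mathbf P}(r_n)$ we mean that $U_n/r_n$ is bounded in probability. For $p=k+s$ with $k\in\mathbb N_0$ and $0<s\le1$, a function is $(p,C)$-smooth if its partial derivatives of order $k$ are Hölder continuous with exponent $s$ and constant $C$.

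All function classes consist of measurable functions and are assumed *separable*: some countable subclass approximates every member arbitrarily well on every finite set. Countable classes and classes of continuous functions are separable.

A *profile* is a nondecreasing sequence $D=(D_j)_{j\ge0}$ in $\{1,2,\dots\}\cup\{\infty\}$. For a profile we put
$$w_j=\big(t_j^2\min\{D_j,n\}\big)^{1/3},\qquad W=\sum_{j\ge0}w_j,\qquad \rho_n(D)=\frac{W^{3/2}}{n}.\tag{3}$$
Since $\sum_{j\ge 0}4^{-j/3}<3$, we have $1\le W\le3n^{1/3}$. If $D_j$ is of order $2^{\gamma j}$, then summing geometric series shows that $\rho_n(D)$ is of order $\psi_n(\gamma)$.

Section 2 defines the estimate and Sect. 3 states the main results. Section 4 applies them to specific models, and Sect. 5 contains the proofs.

## 2 Definition of the estimate

We first describe the classifiers that replace the surrogate. Let $K\subseteq\mathbb R^d$ be measurable, let $y\in\mathbb R$ be a threshold and let $t>0$ be a margin. The *error set* of $\varphi:\mathbb R^d\to\{-1,1\}$ is
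$$M(\varphi)=\{x\in K:\ \varphi(x)\,(m(x)-y)<-t\}.$$
Thus a wrong sign does not count where $m$ is within $t$ of the threshold. A *rule* constructs $\varphi$ from $K,y,t$ and the values of $m$ on a sample. The following lemma is essentially known (Bartlett and Long 1998; Alon et al. 2021). Its short proof is included in Sect. 5.

**Lemma 1** *For every class $\mathcal F$ there is a rule, called the one-inclusion rule, with the following property. For all $m\in\mathcal F$, all $K,y,t$ and every distribution $\nu$, the classifier $\varphi$ constructed from $k$ independent points with distribution $\nu$ satisfies*
$$\mathbf E\,\nu(M(\varphi))\le\frac{\operatorname{fat}(\mathcal F,K,t)}{k+1}.$$

The estimate depends on a rule, on a last stage $J\ge0$, on sample sizes $n_0,\dots,n_J$, and on known measurable sets $K_j$ with
$$\mu(\mathbb R^d\setminus K_j)\le t_j\qquad(j\ge0).\tag{4}$$
The sets $K_j$ serve to cut off the tails of $X$. The choice $K_j=\mathbb R^d$ is always allowed.

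Start with $S_0=\mathbb R^d$. In stage $j=0,\dots,J$, put $s_j=\mu(S_j)$ and let $\mu_j=\mu(\,\cdot\,|S_j)$ be the importance sampling distribution. If $s_j=0$, take $\mu_j=\mu$. Each of the following steps evaluates $m$ at $n_j$ new independent points drawn from $\mu_j$.

*Step 1 (estimate the quantile).* With the sample $Z_{j,1},\dots,Z_{j,n_j}$ and the functions $H_i$ from earlier stages, set
$$G_j(y)=\sum_{i<j}H_i(y)+\frac{s_j}{n_j}\sum_{k=1}^{n_j}I_{\{m(Z_{j,k})\le y\}},\qquad q_j=\inf\{y:G_j(y)\ge\alpha\}.$$
If the infimum is not finite, set $q_j=0$. If $j=J$, stop and return $\hat q_n=q_J$.

*Step 2 (shrink the region).* Apply the rule to a second sample, with set $K_j$, margin $t_j$ and the two thresholds $q_j-2t_j$ and $q_j+2t_j$. Call the resulting classifiers $\varphi_j^-$ and $\varphi_j^+$, and set
$$A_j=\{x\in S_j\cap K_j:\varphi_j^-(x)=-1\},\qquad B_j=\{x\in (S_j\cap K_j)\setminus A_j:\varphi_j^+(x)=1\},$$
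$$S_{j+1}=S_j\setminus(A_j\cup B_j).$$
So $m$ is predicted to lie below the quantile on $A_j$ and above it on $B_j$.

*Step 3 (correct the predictions).* With a third sample $Z'_{j,1},\dots,Z'_{j,n_j}$, set
$$H_j(y)=\mu(A_j)+\frac{s_j}{n_j}\sum_{k=1}^{n_j}\Big(I_{\{Z'_{j,k}\in B_j,\ m(Z'_{j,k})\le y\}}-I_{\{Z'_{j,k}\in A_j,\ m(Z'_{j,k})>y\}}\Big).$$

The function $H_j$ is nondecreasing. Given everything before Step 3, the mean of $H_j(y)$ is $\mu((A_j\cup B_j)\cap\{m\le y\})$. Hence every $G_j$ is a nondecreasing unbiased estimate of $G$, however poor the classifiers are. The procedure uses $3\sum_{j<J}n_j+n_J$ evaluations, almost surely all in the support of $\mu$.

We use two choices of the parameters, both for $n\ge10^4$. Neither requires knowledge of $a$ or $b$.

*Known class.* Let a class $\mathcal F$ and a profile $D$ be given, and use the one-inclusion rule. Let $J$ be the largest integer $J\ge0$ with $4^J\le n$ and $\sum_{j<J}D_j\le n/384$. Set
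$$n_j=\Big\lceil 32D_j+\frac{n\,w_j}{12\,W}+\sqrt n\Big\rceil\quad(j<J),\qquad n_J=\lfloor n/4\rfloor.\tag{5}$$
The number of evaluations is at most $3n/4+3(\sqrt n+1)\log_4n\le n$.

*Unknown complexity.* Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be classes of surrogates, which may depend on $n$. Let $\operatorname{vc}(\mathcal F_r)$ be the supremum over $y$ of the VC dimension of the sets $\{f>y\}$, $f\in\mathcal F_r$.

The rule finds the smallest $r$ for which some $f\in\mathcal F_r$ satisfies $(f(x)-y)(m(x)-y)>0$ at all sample points $x\in K$ with $|m(x)-y|>t$. It takes the first such $f$ in a countable dense subclass, and predicts $1$ exactly where $f>y$. If there is no such $r$, it predicts $1$ everywhere. We take $J=\lfloor\log_4n\rfloor$ and $n_j=\lfloor n/(3J+3)\rfloor$, and denote the resulting estimate by $\tilde q_n$.

## 3 Main results

We begin with the upper bound for an arbitrary class.

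**Theorem 1** *Let $\mu$ be any distribution on $\mathbb R^d$ and let the sets $K_j$ satisfy (4). Let $\mathcal F$ be a class and $D$ a profile with $\operatorname{fat}(\mathcal F,K_j,t_j)\le D_j$ for all $j$. If $m\in\mathcal F$ satisfies (1), then for all $n\ge10^4$ and $\lambda>0$,*
$$\mathbf P\{|\hat q_n-q|>\lambda\,\rho_n(D)\}\le c\,\Big(\frac{1+b}{a}\Big)^2\Big(\frac1{\lambda^2}+\frac{\log n}{\sqrt n}\Big),$$
*where $c$ is an absolute constant.*

The next theorem shows that $\rho_n(D)$ is the correct order for every profile.

**Theorem 2** *Let $D$ be a profile and let $\beta=\min\{\alpha,1-\alpha\}/4$. There is a countable class $\mathcal F$ of functions on $\mathbb R$ with $\operatorname{fat}(\mathcal F,t_j)\le D_j$ for all $j$ and with the following property. For every $n$ there is a uniform distribution $\mu$ on an interval such that, for every estimate $\bar q_n$ using $n$ evaluations, some $m\in\mathcal F$ satisfies (1) with $a=\beta$ and $b=2$, and*
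$$\mathbf P\Big\{|\bar q_n-q|\ge\frac{\beta}{3200}\,\rho_n(D)\Big\}\ge\frac1{100}.$$

Theorem 2 concerns the worst class with a given profile. For convex classes there is also a converse that holds class by class. Some provision is needed to ensure that (1) can hold at all, since $\mathcal F$ might consist of constants, for example. We therefore consider the model
$$Y=f(X)+R,\qquad f\in\mathcal F,\tag{6}$$
where $R$ is a further real input and the joint distribution $\mu$ of $(X,R)$ is known. In reliability problems, $f(X)$ is a load and $-R$ a resistance. The functions $(x,r)\mapsto f(x)+r$ have the same fat-shattering dimension as $\mathcal F$, because $r$ can be absorbed into the levels $y_i$.

Call a rate $r_n$ *attainable for $\mathcal F$* if for every $\mu$ there are estimates $\bar q_n$, using $n$ evaluations in the support of $\mu$, such that for all $a,b>0$,
$$\lim_{\lambda\to\infty}\ \limsup_{n\to\infty}\ \sup\ \mathbf P\{|\bar q_n-q|>\lambda r_n\}=0.$$
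The supremum extends over all $\mu$ and all $f\in\mathcal F$ for which the model (6) satisfies (1).

**Theorem 3** *Let $\mathcal F$ be a convex class.*

*(a) Some rate $r_n=o(n^{-1/2})$ is attainable if and only if $\operatorname{fat}(\mathcal F,t)<\infty$ for all $t>0$.*

*(b) For $\gamma>2$, the rate $n^{-1/2-1/\gamma}$ is attainable if and only if $\operatorname{fat}(\mathcal F,t)=O(t^{-\gamma})$ as $t\to0$.*

*(c) The rates $n^{-1+\delta}$ are attainable for all $\delta>0$ if and only if $\operatorname{fat}(\mathcal F,t)=O(t^{-2-\delta})$ for all $\delta>0$.*

For uniformly bounded classes, the condition in (a) is the uniform Glivenko–Cantelli property (Alon et al. 1997). So in this setting, order statistics can be beaten precisely for the convex classes that obey a uniform law of large numbers.

The last theorem does not require a class containing $m$ to be known. The profile is determined by $m$ itself and is not used by the estimate.

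**Theorem 4** *Let $\mu$ be any distribution on $\mathbb R^d$, and assume (1) and (4). Let $D$ be a profile such that, for each $j$ with $D_j<\infty$, there are $r$ and $f\in\mathcal F_r$ with*
$$\operatorname{vc}(\mathcal F_r)\le D_j\qquad\text{and}\qquad\sup_{x\in K_j}|f(x)-m(x)|\le t_j.$$
*Then for all $n\ge10^4$ and $\lambda>0$, with an absolute constant $c$,*
$$\mathbf P\{|\tilde q_n-q|>\lambda\,\rho_n(D)\log^2n\}\le c\,\Big(\frac{1+b}{a}\Big)^2\Big(\frac1{\lambda^2}+\frac{\log^2n}{n}\Big).$$

*Remark 1* The exponent $1/3$ in (3) has a simple source. The region $S_j$ has mass of order $t_j$, and the classifiers err on a fraction of order $D_j/n_j$ of it. The correction in stage $j$ therefore has variance of order $t_j^2D_j/n_j^2$. Minimizing the sum of these variances subject to $\sum_jn_j\le n$ gives (3).

*Remark 2* Particular classes with $\gamma\le2$ can admit faster rates than (2). An example is given by smooth functions with $p>d/2$ (Kohler and Tent 2020). By Theorem 2, such an improvement cannot follow from the fat-shattering dimension alone.

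*Remark 3* Only evaluations of $m$ are counted. As in Kohler et al. (2018), the probabilities of known sets are treated as exactly computable. We make no claim about running time.

## 4 Application to high-dimensional models

Throughout this section we assume (1). In the first application, the dimension $d$ appears neither in the rate nor in the constant.

**Corollary 1** *Let $\Lambda\ge1$ and let $\mathcal F$ be one of the following classes.*

*(i) The ball of radius $\Lambda$ in the reproducing kernel Hilbert space of a continuous kernel bounded by one. Here $\mu$ is arbitrary.*

*(ii) The Barron-type class of all functions $x\mapsto\int\max\{u^{T}x+v,0\}\,\pi(du,dv)$, where $\pi$ is a signed measure of total variation at most $\Lambda$ on $\{\|u\|+|v|\le1\}$. Here $\|X\|\le1$.*

*Then Theorem 1 applies to $\mathcal F$ with a profile satisfying $\rho_n(D)\le c\,\Lambda\log^{3/2}(n)/n$, where $c$ is an absolute constant.*

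*Proof* Take $K_j=\mathbb R^d$ in (i), and let $K_j$ be the unit ball in (ii). If $x_1,\dots,x_k\in K_j$ are $t$-shattered and the $\epsilon_i$ are independent uniform signs, then
$$kt\le\mathbf E\sup_{f\in\mathcal F}\sum_{i=1}^k\epsilon_if(x_i).$$
In (i) the right side is at most $\Lambda\sqrt k$ by the Cauchy–Schwarz inequality. In (ii) the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) bounds it by
$$2\Lambda\,\mathbf E\max\Big\{\Big\|\sum_i\epsilon_ix_i\Big\|,\Big|\sum_i\epsilon_i\Big|\Big\}\le2\Lambda\sqrt{2k}.$$
So we may take $D_j=\lceil8\Lambda^24^j\rceil$, which gives $W\le c\,\Lambda^{2/3}\log n$. □

Next we consider hierarchical composition models (cf. Kohler and Langer 2021). Such a function is computed by a finite tree whose leaves are coordinates of $x$. Each inner node applies a $(p,C)$-smooth function to the values of its $d^*$ children. We assume that $p\ge1$ and that this function and its partial derivatives of order less than $p$ are bounded by $C$. The pair $(p,d^*)$ may vary from node to node. Let $\gamma$ be the largest ratio $d^*/p$.

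**Corollary 2** *Let $X$ have any distribution on $[0,1]^d$, and let $m$ be a hierarchical composition model.*

*(a) If the tree, the pairs $(p,d^*)$ and $C$ are known, then $|\hat q_n-q|=O_{\mathbf P}(\psi_n(\gamma))$. In particular, the rate is $1/n$ if $p>d^*/2$ at every node, whatever the value of $d$.*

*(b) Let $\mathcal F_r$ consist of the fully connected ReLU networks with $\lceil\log^2n\rceil$ hidden layers of width $r$. Then $\tilde q_n$, which uses no knowledge of the model, satisfies $|\tilde q_n-q|=O_{\mathbf P}(\psi_n(\gamma)\log^{9/2}n)$.*

*Proof* Take $K_j=[0,1]^d$. The constants in this proof depend on the model and on $d$.

(a) On a bounded cube, the functions allowed at a node have sup-norm entropy $O(t^{-d^*/p})$ (Kolmogorov and Tikhomirov 1959). They are uniformly bounded and uniformly Lipschitz, so the compositions have entropy $O(t^{-\gamma})$. A $t$-shattered set of size $k$ yields $2^k$ functions at mutual distance at least $2t$. Hence Theorem 1 applies with $D_j=\lceil c\,2^{\gamma j}\rceil$.

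(b) For $t\le1$, the function $m$ is uniformly within $t$ of a network of width $\lceil c\,t^{-\gamma/2}\rceil$ and of any depth at least $c\log(2/t)$ (Kohler and Langer 2021, Theorem 3). ReLU networks with $N$ weights and $L$ layers have VC dimension $O(NL\log N)$ (Bartlett et al. 2019).

For large $n$, Theorem 4 therefore applies with $D_j=\lceil c\,2^{\gamma j}\log^5n\rceil$ for $j\le\log_4n$, and $D_j=\infty$ otherwise. The latter indices contribute at most $3$ to $W$. Thus $\rho_n(D)\le c\,\psi_n(\gamma)\log^{5/2}n$. □

Finally, for smooth functions the exponential tail condition of Kohler et al. (2018) can be replaced by a moment condition.

**Corollary 3** *Let $m$ be $(p,C)$-smooth on $\mathbb R^d$ with known $p$ and $C$, and assume $\mathbf E\|X\|^\kappa<\infty$ for some $\kappa>0$. Then, for suitable $K_j$ and $D$,*
$$|\hat q_n-q|=O_{\mathbf P}\big(\psi_n(d/p+d/\kappa)\big).$$

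*Proof* By Markov's inequality, (4) holds for cubes $K_j$ of side length $c\,t_j^{-1/\kappa}$. By Taylor's theorem, on $K_j$ all $(p,C)$-smooth functions lie within $t_j/2$ of one linear space of piecewise polynomials, of dimension at most $c\,t_j^{-d/p-d/\kappa}$. This space $(t_j/2)$-shatters every set that is $t_j$-shattered by the smooth functions. A linear space cannot shatter more points than its dimension, so Theorem 1 gives the claim. □

## 5 Proofs

*Proof of Lemma 1.* We use the following result of Haussler et al. (1994). Let $U$ be finite and let $T\subseteq\{-1,1\}^U$ have VC dimension at most $h$. Join two members of $T$ by an edge if they differ in exactly one coordinate. Then the edges can be oriented so that at most $h$ edges leave each vertex.

Assume that $h=\operatorname{fat}(\mathcal F,K,t)$ is finite. For finite $U\subseteq K$, let $T(U)$ consist of all $\epsilon\in\{-1,1\}^U$ for which some $f\in\mathcal F$ satisfies $\epsilon(x)(f(x)-y)>t$ for all $x\in U$. Its VC dimension is at most $h$. Order $U$ lexicographically, and fix an orientation as above for each possible set of sign vectors.

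Let $U_0$ be the set of sample points in $K$ with $|m-y|>t$, labelled by the sign of $m-y$. A point of $U_0$ is classified by its label. For $x\in K\setminus U_0$, consider the members of $T(U_0\cup\{x\})$ that extend the labels. If there is exactly one, predict its value at $x$. If there are two, they form an edge, and we predict the value at $x$ of its head. In all other cases predict $1$. The rule is measurable, because $T(U)$ does not change when $\mathcal F$ is replaced by its countable dense subclass.

Now take points $z_1,\dots,z_{k+1}$. Let $U$ be the set of those in $K$ with $|m-y|>t$, and let $\epsilon^*\in T(U)$ be their true labels. Suppose that $z_i$ lies in the error set of the classifier constructed from the other $k$ points. Then $z_i\in U$, the point $z_i$ occurs only once, and an edge in direction $z_i$ leaves $\epsilon^*$. This happens for at most $h$ indices $i$. The lemma follows by exchangeability. □

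The next lemma is the core of both upper bounds. Its index $\ell$ is used only in the analysis, and nothing is assumed about the classifiers from stage $\ell$ on.

**Lemma 2** *Assume (1) and (4), and let $\ell\in\{0,\dots,J\}$. Suppose that for each $j<\ell$ the rule, with set $K_j$, margin $t_j$ and sample size $n_j$, satisfies*
$$\mathbf E\,\nu(M(\varphi))\le\eta_j\le1/32$$
*for every threshold and every sampling distribution $\nu$. Set*
$$V_\ell=\sum_{j<\ell}\frac{t_j^2\eta_j}{n_j}+t_\ell^2\sum_{j=\ell}^J\frac1{n_j}.$$
*Then for all $u>0$, with an absolute constant $c$,*
$$\mathbf P\{|q_J-q|>u\}\le c\,\Big(\frac{1+b}a\Big)^2\Big(\frac{V_\ell}{u^2}+\sum_{j=0}^J\frac1{n_j}\Big).$$

*Proof* Let $E_j$ be the event that $|q_i-q|\le t_i/2$ for all $i\le j$, and let $E_{-1}$ be the sure event. Let $M_j$ be the union of the error sets of $\varphi_j^-$ and $\varphi_j^+$, and put $e_j=\mu_j(M_j)$.

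The set $S_j$, both thresholds and the event $E_j$ are determined before Step 2 of stage $j$. Hence
$$\mathbf E\{s_j^2e_jI_{E_j}\}\le2\eta_j\,\mathbf E\{s_j^2I_{E_{j-1}}\}\qquad(j<\ell).\tag{7}$$

*The regions shrink.* A point $x\in S_{j+1}\cap K_j$ has $\varphi_j^-(x)=1$ and $\varphi_j^+(x)=-1$. If moreover $x\notin M_j$, then $|m(x)-q_j|\le3t_j$. On $E_j$ this implies $|m(x)-q|\le7t_j/2$. So (1) and (4) give
$$s_{j+1}\le(7b+1)\,t_j+s_je_j\qquad\text{on }E_j.$$
Let $\sigma_j$ be the $L_2$ norm of $s_jI_{E_{j-1}}$, and let $b_1=4(7b+1)$. Since $e_j^2\le e_j$ and $2\eta_j\le1/16$, inequality (7) yields $\sigma_{j+1}\le b_1t_j/4+\sigma_j/4$ for $j<\ell$. As $\sigma_0=1$, induction gives
$$\sigma_j\le b_1t_j\qquad(j\le\ell).\tag{8}$$

*The variance of $G_k$.* Fix $k\le J$, put $k'=\min\{k,\ell\}$, and fix $y$ with $|y-q|\le t_{k'}/2$. The sets $A_j\cup B_j$ for $j<k$, together with $S_k$, partition $\mathbb R^d$. Therefore
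$$G_k(y)-G(y)=\sum_{j=0}^k\xi_j,$$
where
$$\xi_j=H_j(y)-\mu\big((A_j\cup B_j)\cap\{m\le y\}\big)\qquad(j<k),$$
$$\xi_k=\frac{s_k}{n_k}\sum_{i=1}^{n_k}I_{\{m(Z_{k,i})\le y\}}-\mu\big(S_k\cap\{m\le y\}\big).$$
Define $\xi_j'=\xi_jI_{E_{\min\{j,k'-1\}}}$. Each indicator is determined before the sample used in $\xi_j$ is drawn. So the $\xi_j'$ are martingale differences, and they agree with the $\xi_j$ on $E_{k'-1}$.

Let $j<k'$. On $E_j$ we have $|y-q_j|<t_j$. A point of $A_j$ with $m>y$ then lies in the error set of $\varphi_j^-$. Likewise, a point of $B_j$ with $m\le y$ lies in the error set of $\varphi_j^+$. Thus the summands in $H_j(y)$ vanish outside $M_j$, and (7) and (8) give
$$\mathbf E\,\xi_j'^2\le\frac{\mathbf E\{s_j^2e_jI_{E_j}\}}{n_j}\le\frac{2b_1^2t_j^2\eta_j}{n_j}.$$
For $k'\le j\le k$ we use only $s_j\le s_{k'}$ and (8), which give $\mathbf E\,\xi_j'^2\le b_1^2t_{k'}^2/n_j$. By orthogonality,
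$$\mathbf E\{(G_k(y)-G(y))^2I_{E_{k'-1}}\}\le2b_1^2\,V^{(k)},\qquad V^{(k)}=\sum_{j<k'}\frac{t_j^2\eta_j}{n_j}+t_{k'}^2\sum_{j=k'}^k\frac1{n_j}.$$

*Inversion.* Let $0<v\le t_{k'}/2$. Since $G_k$ is nondecreasing, $G_k(q-v)<\alpha\le G_k(q+v)$ implies $|q_k-q|\le v$. By (1), we have $G(q+v)\ge\alpha+av$ and $G(q-v)\le\alpha-av$. Chebyshev's inequality at these two points gives
$$\mathbf P\big(E_{k'-1}\cap\{|q_k-q|>v\}\big)\le\frac{4b_1^2V^{(k)}}{a^2v^2}.\tag{9}$$

Suppose first that $u\le t_\ell/2$. For each $k<\ell$, apply (9) with $v=t_k/2$ and use $V^{(k)}\le V_\ell+t_k^2/n_k$. The sum of these bounds controls $\mathbf P(E_{\ell-1}^c)$. Then apply (9) with $k=J$ and $v=u$, where $V^{(J)}=V_\ell$. Since $\sum_{k<\ell}t_k^{-2}\le t_\ell^{-2}/3\le u^{-2}/12$, we obtain
$$\mathbf P\{|q_J-q|>u\}\le\frac{16b_1^2}{a^2}\Big(\frac{V_\ell}{u^2}+\sum_{k<\ell}\frac1{n_k}\Big).\tag{10}$$

If $t_\ell/2<u\le1/2$, choose $\ell'<\ell$ with $t_{\ell'}/4<u\le t_{\ell'}/2$. Apply (10) with $\ell'$ and note that
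$$\frac{V_{\ell'}}{u^2}\le\frac{V_\ell}{u^2}+16\sum_{j=0}^J\frac1{n_j}.$$
If $u>1/2$, apply (10) with index $0$ and with $1/2$ in place of $u$, using $V_0=\sum_{j\le J}1/n_j$. □

*Proof of Theorem 1.* Write $\rho_n=\rho_n(D)$. By Lemma 1 and (5), Lemma 2 applies with $\ell=J$ and $\eta_j=D_j/n_j$. For $j<J$ we have $D_j\le n$, so $t_j^2D_j=w_j^3$. Hence
$$V_J=\sum_{j<J}\frac{w_j^3}{n_j^2}+\frac{t_J^2}{n_J}\le\frac{144\,W^3}{n^2}+\frac{5t_J^2}{n}=144\rho_n^2+\frac{5t_J^2}n.$$

By the maximality of $J$, one of two cases occurs. If $4^{J+1}>n$, then $t_J^2/n\le4/n^2\le4\rho_n^2$. Otherwise $\sum_{i\le J}D_i>n/384$, so $D_i\ge2^{i-J}n/768$ for some $i\le J$. In that case
$$W^3\ge w_i^3\ge4^{-i}\,2^{i-J}\,\frac n{768}\ge \frac{t_J^2\,n}{768},$$
that is, $t_J^2/n\le768\rho_n^2$.

Thus $V_J\le c\,\rho_n^2$. Also $\sum_{j\le J}1/n_j\le(J+1)/\sqrt n\le c\log(n)/\sqrt n$. Lemma 2 with $u=\lambda\rho_n$ completes the proof. □

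Both lower bounds use the following standard fact.

**Lemma 3** *For independent uniform signs $\epsilon_i$ and real numbers $z,\omega_1,\dots,\omega_k$,*
$$\mathbf P\Big\{\Big|z+\sum_i\omega_i\epsilon_i\Big|\ge\frac12\Big(\sum_i\omega_i^2\Big)^{1/2}\Big\}\ge\frac3{32}.$$

*Proof* The sum $S=\sum_i\omega_i\epsilon_i$ satisfies $\mathbf ES^4\le3(\mathbf ES^2)^2$. By the Paley–Zygmund inequality, $S^2\ge\mathbf ES^2/4$ with probability at least $3/16$. By symmetry, $zS\ge0$ on at least half of this event. □

*Proof of Theorem 2.* For each $n$ we define a function $m_0$ on $[n,n+1)$ and finitely many perturbations supported in that interval. Put $m_0=0$ on $(-\infty,1)$. The class $\mathcal F$ consists of all sums of $m_0$ and one perturbation. For budget $n$, the distribution $\mu$ is uniform on $[n,n+1)$.

*Construction.* Fix $n$ and let $J=\lfloor\log_4n\rfloor$. With $D_{-1}=0$, set
$$k_j=\min\{D_j,n\}-\min\{D_{j-1},n\},\qquad v_j=(t_j^2k_j)^{1/3},\qquad W_0=\sum_{j=0}^Jv_j\ge1.$$
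Subadditivity of the cube root gives $w_j\le\sum_{i\le j}4^{-(j-i)/3}v_i$. Moreover $\sum_{j>J}w_j\le3$. Therefore
$$W\le3W_0+3\le6W_0\qquad\text{and}\qquad W_0\le W\le3n^{1/3}.\tag{11}$$

Below, only levels $j\le J$ with $k_j>0$ are used. For each of them reserve a subinterval of length $\beta t_j$, placing these subintervals consecutively at the left end of $[n,n+1)$. Split the subinterval of level $j$ into $k_j$ equal *blocks*. Split each block into
$$L_j=2\Big\lceil\frac{8nv_j}{W_0k_j}\Big\rceil$$
equal *cells*. The numbers $N_j=k_jL_j$ satisfy
$$N_j\ge\frac{16nv_j}{W_0},\qquad\sum_jN_j\le16n+2\sum_jk_j\le18n.\tag{12}$$
A cell of level $j$ has length $\omega_j=\beta t_j/N_j$. For a block $Q$ of level $j$, write $\omega_Q=\omega_j$ and $L_Q=L_j$. Let $P\le2\beta$ be the total reserved length, and let $\theta=\frac12\sum_Q\omega_Q\le\beta$.

On each cell of level $j$, let $m_0$ increase linearly from $-2t_j$ to $-t_j$. On the unreserved interval, which has length $1-P$, let $m_0$ increase with slope one from $-(\alpha-P+\theta)$ to $1-\alpha-\theta$. This range contains $[-2\beta,2\beta]$.

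A perturbation is specified by choosing one cell and one sign $\epsilon_Q$ in every block $Q$. If $\epsilon_Q=1$ and $Q$ has level $j$, the function is raised by $3t_j$ on the chosen cell. Otherwise the block is left unchanged.

*The dimension of $\mathcal F$.* Consider a $t_i$-shattered set. Each of its points lies in a cell of a level $j$ with $3t_j\ge2t_i$, which means $j\le i$. A point receives the sign $+1$ only if its cell is raised, and the sign $-1$ only if it is not. So the points lie in different cells.

One function raises all these cells. They therefore belong to the same unit interval and to different blocks. Hence there are at most $\sum_{j\le i}k_j\le D_i$ points.

*The quantile.* Consider a perturbation on $[n,n+1)$. Level $j$ contributes at most $\beta$ to the density of $m(X)$, and only on $\{t_j\le|y|\le2t_j\}$. So this density is at most $2$ everywhere and at least $1$ on $[-2\beta,2\beta]$.

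Put $\Delta=\frac12\sum_Q\omega_Q\epsilon_Q$, so that $|\Delta|\le\beta$. The raised cells have total length $\theta+\Delta$. Hence
$$G(y)=\alpha+y-\Delta\qquad(|y|\le\min\{t_J,2\beta\}).$$
From $G(0)=\alpha-\Delta$ and the lower bound on the density we get $|q|\le\beta$. So (1) holds with $a=\beta$ and $b=2$. Furthermore, $q=\Delta$ whenever $|\Delta|\le t_J$.

*The total variance.* Let $\tau^2=\sum_Q\omega_Q^2=\beta^2\sum_jv_j^3/N_j^2$. Hölder's inequality gives $W_0^3\le(\sum_jv_j^3/N_j^2)(\sum_jN_j)^2$. Together with (12), this yields
$$\frac{\beta^2W_0^3}{(18n)^2}\le\tau^2\le\frac{\beta^2W_0^3}{(16n)^2}.\tag{13}$$
The cell sizes were chosen so that no level makes an evaluation too valuable:
$$\frac{\omega_j^2}{L_j}=\frac{\beta^2v_j^3}{N_j^3}\le\frac{\beta^2W_0^3}{(16n)^3}\le\frac{\tau^2}{8n}.\tag{14}$$

*The lower bound.* Choose all cells and signs independently and uniformly at random. By conditioning on its auxiliary randomness, we may assume that the estimate is deterministic.

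We give the estimate extra information. An evaluation in a block $Q$ reveals whether the point lies in the chosen cell and, if so, reveals $\epsilon_Q$. This determines the value of $m$. Evaluations outside the blocks carry no information. Call $Q$ *found* if its chosen cell is hit, and let $R_Q$ be the number of distinct cells of $Q$ that are tested.

Given the choices in all other blocks, the cells of $Q$ are tested in a fixed order until the chosen cell is hit. So the chosen cell is among the first $L_Q/2$ tested cells with probability at most $1/2$. By Markov's inequality,
$$\mathbf P\{Q\text{ is found}\}\le\frac12+\frac{2\,\mathbf ER_Q}{L_Q}.$$
Let $T$ be the sum of $\omega_Q^2$ over the blocks that are not found. From $\sum_QR_Q\le n$ and (14) we get $\mathbf ET\ge\tau^2/4$. Since $T\le\tau^2$, it follows that $\mathbf P\{T\ge\tau^2/8\}\ge1/7$.

Given all answers, the signs of the blocks that are not found are still independent and uniform. Lemma 3 therefore gives
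$$\mathbf P\{|\bar q_n-\Delta|\ge\tau/12\}\ge\frac17\cdot\frac3{32}.$$
By Chebyshev's inequality, (11), (13) and $\beta\le1/8$,
$$\mathbf P\{q\ne\Delta\}\le\frac{\tau^2}{4t_J^2}\le\frac{n\tau^2}4\le\frac{27\beta^2}{1024}<\frac1{1000}.$$
Hence $|\bar q_n-q|\ge\tau/12$ with probability at least $1/100$ on average over the perturbations, and so for at least one of them. Finally, (11) and (13) give
$$\frac{\tau}{12}\ge\frac{\beta\,\rho_n(D)}{12\cdot18\cdot6^{3/2}}\ge\frac{\beta\,\rho_n(D)}{3200}.\qquad\square$$

*Proof of Theorem 3.* For sufficiency, apply Theorem 1 on $\mathbb R^{d+1}$ with $K_j=\mathbb R^{d+1}$ and $D_j=\max\{1,\operatorname{fat}(\mathcal F,t_j)\}$. It shows that $\rho_n(D)$ is attainable. If all $D_j$ are finite, then by dominated convergence
$$\sqrt n\,\rho_n(D)=\Big(\sum_j\big(4^{-j}\min\{D_j/n,1\}\big)^{1/3}\Big)^{3/2}\to0.$$
If $D_j=O(2^{\gamma j})$, then $\rho_n(D)=O(\psi_n(\gamma))$. This proves sufficiency in (a) and (b).

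For necessity, let $t\le1$ and let $x_1,\dots,x_{2n}$ be $t$-shattered with levels $y_i$. Consider the convex hull of the $2^{2n}$ vectors $(f(x_i)-y_i)_{i\le2n}$ that witness the shattering. Its support function at any $z$ is at least $t\sum_i|z_i|$, so the hull contains $[-t,t]^{2n}$. This observation is standard (cf. Mendelson 2002). Since $\mathcal F$ is convex, for every sign vector $\epsilon$ there is $f_\epsilon\in\mathcal F$ with $f_\epsilon(x_i)=y_i+t\epsilon_i$ for all $i$.

Let $X$ be uniform on these points, and put $L=3/\min\{\alpha,1-\alpha\}$. Given $X=x_i$, let $R+y_i$ be uniform on $[-\alpha L,(1-\alpha)L]$. For $f=f_\epsilon$, the density of $Y$ is at most $1/L$, and
$$G(y)=\alpha+\frac{y-q}{L}\quad(|y|\le2),\qquad q=\frac t{2n}\sum_{i=1}^{2n}\epsilon_i.$$
So (1) holds with $a=b=1/L$.

An evaluation in the support reveals one sign. If the signs are chosen at random, at least $n$ of them remain independent and uniform after $n$ evaluations. By Lemma 3, every estimate satisfies, for some $\epsilon$,
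$$\mathbf P\Big\{|\bar q_n-q|\ge\frac t{4\sqrt n}\Big\}\ge\frac3{32}.$$

Consequently, if $r_n$ is attainable, there is $\lambda$ such that for all large $n$,
$$\operatorname{fat}(\mathcal F,t)<2n\qquad\text{whenever }4\lambda\sqrt n\,r_n<t\le1.$$
If $\sqrt n\,r_n\to0$, the dimension is therefore finite at every scale. If $r_n=n^{-1/2-1/\gamma}$, take $n=\lfloor(4\lambda/t)^\gamma\rfloor+1$ for small $t$, which gives $\operatorname{fat}(\mathcal F,t)=O(t^{-\gamma})$. This proves (a) and (b). Part (c) follows by applying (b) to every $\gamma>2$. □

*Proof of Theorem 4.* Fix $j\le J$ with $D_j<\infty$, and let $r$ and $f$ be as in the hypothesis. At every point of $K_j$ with $|m-y|>t_j$, the differences $f-y$ and $m-y$ have the same strict sign. Since the classes are nested, the rule therefore selects a member of $\mathcal F_r$. The error set of the selected classifier contains no sample point.

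For fixed $m$ and $y$, the possible error sets have at most $(2k+1)^{D_j}$ traces on any $2k$ points, by Sauer's lemma. The Vapnik–Chervonenkis bound for sets missed by a sample of size $k$ (Blumer et al. 1989) gives
$$\mathbf P\{\nu(M(\varphi))>\delta\}\le2(2k+1)^{D_j}\,2^{-k\delta/2}\qquad(\delta\ge8/k).$$
We integrate over $\delta$ and use $k=n_j\ge n/(c\log n)$. This yields
$$\mathbf E\,\nu(M(\varphi))\le\eta_j:=\frac{c_1D_j\log^2n}{n}$$
with an absolute constant $c_1\ge1$. If $D_j=\infty$, put $\eta_j=\infty$.

Let $\ell$ be the smallest $j<J$ with $\eta_j>1/32$, and let $\ell=J$ if there is none. Write $\rho_n=\rho_n(D)$. For $j<\ell$ we have $D_j\le n$, so $\sum_{j<\ell}t_j^2D_j\le\sum_jw_j^3\le W^3$. Hence
$$V_\ell\le c\,\rho_n^2\log^3n+c\,\frac{t_\ell^2}{n}\log^2n.$$

If $\ell=J$, then $t_\ell^2/n\le4\rho_n^2$. If $\ell<J$, then $\min\{D_\ell,n\}\ge n/(32c_1\log^2n)$, and $w_\ell\le W$ gives $t_\ell^2/n\le c\,\rho_n^2\log^2n$. In both cases $V_\ell\le c\,\rho_n^2\log^4n$.

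Since $\sum_{j\le J}1/n_j\le c\log^2(n)/n$, Lemma 2 with $u=\lambda\rho_n\log^2n$ gives the assertion. □

## 6 Conclusion

Fast quantile estimation in a simulation model needs neither smoothness nor a uniformly accurate surrogate. Under the growth condition (1), it is enough that level sets can be learned up to a margin, because the remaining errors can be removed by importance sampling. The resulting rate (3) is optimal up to a constant, in the worst case, for every fat-shattering profile. For convex classes in the model (6), with designs inside the support, the same dimension decides which exponents between $1/2$ and $1$ are attainable.

Two questions are not settled here. The first is to characterize the individual classes that admit rates faster than $1/n$. The second is to attain the rates of Sect. 4 with algorithms whose running time is polynomial in $n$ and $d$.
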